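# Optimal Generalization Error in Quantum Machine Learning with Unknown Eigentasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eigentask Learning counters sampling noise by keeping the least noisy combinations of measured features. Its generalization theory treats these combinations as known, although they must be inferred from the same noisy shots. We determine the smallest generalization error that is possible when they are unknown. Consider $N$ training inputs, $S$ shots per input, and an arbitrary encoding into dimension $K$ followed by an unknown unitary. For large $N$ and $S$ with $NS^2/K$ bounded, we prove an exact formula for the minimax error of all learners that measure one copy at a time, including learners that train their measurement circuit. The formula depends on the quantum system only through $NS^2/K$ and the overlaps of the encoded states, and an untrained random reservoir attains it. For a fixed encoding, the reservoir remains optimal as long as $NS=o(K)$, and this range cannot be extended. We also find the optimal error of linear readouts, and the eigentask spectrum that a random reservoir can use at any finite ratio $NS/K$.

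## I. Introduction

Many quantum machine learning (QML) schemes encode an input in a quantum state and predict a target from the statistics of measurement outcomes. A parametric quantum circuit trains the measurement itself, which can be very costly [1]. Quantum reservoir computing (QRC) and quantum extreme learning machines keep the measurement fixed, often random, and train only the output weights [2,3]. It is natural to ask how much accuracy the second approach gives up.

The answer depends on two finite resources, the number $N$ of training inputs and the number $S$ of shots per input. Eigentask Analysis [4] treats finite $S$ at infinite $N$. It finds the feature combinations, called *eigentasks*, that suffer least from sampling noise. Hu and Gao [5] included finite $N$ using the replica method and a Gaussian approximation. Their calculation takes the eigentasks as given. They leave open the cost of estimating them, the role of higher-order correlations, and the form of the eigentask spectrum. The first of these matters greatly, since an eigentask of an $L$-qubit system has $K=2^L$ coefficients.

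Related costs have been studied in several settings. Expectation values of scrambling reservoirs concentrate exponentially [6]. Estimating the effective measurement from training data improves on least squares [7]. Optimal errors for classifying unknown qubit states are known [8]. Coincidences between randomized measurements estimate state overlaps and quantum kernels [9]. Without quantum memory, order $\sqrt K$ copies are necessary and sufficient for overlap and purity problems [10,11]. In classical classification, the product of the training and test sample sizes must exceed the alphabet size [12].

The lower bounds in growing dimension determine orders of magnitude, so they cannot compare the errors of trained and untrained measurements at equal resources. Moreover, training a measurement can help well below $K$ shots. Liu [13] showed that adaptive measurements estimate $\operatorname{Tr}\rho^4$ with order $K^{2/3}$ copies, whereas nonadaptive ones need order $K^{3/4}$.

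In this article we find the optimal generalization error over all adaptive single-copy measurements and all classical processing. An untrained random reservoir attains it for training budgets up to $o(K)$ shots. The main step is a description of the posterior state after any adaptive experiment of that length. At order $K$ shots we compute the error of the reservoir exactly and show that a trained measurement can beat it.

Sec. II reviews eigentasks and defines the learning problem. Sec. III gives the optimal generalization error. Sec. IV treats linear readouts and budgets of order $K$. The proofs are in the appendices.

## II. Eigentask Analysis for an Uncharacterized Quantum System

Inputs $u\in\mathbb R^D$ are drawn from a distribution $p$, and $\langle f,h\rangle=\mathbb E_u[fh]$. A measurable encoding maps $u$ to a pure or mixed state $\rho(u)$ of dimension $K$. The target satisfies $|f^\star|\le1$, and we write $f_0=f^\star-\mathbb E_uf^\star$.

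Suppose that one shot at input $v$ gives an outcome $\omega$ whose law is known. A *linear readout* predicts $S^{-1}\sum_s w(\omega_s)=\boldsymbol w\cdot\boldsymbol X(v)$, where $\boldsymbol X(v)$ is the vector of outcome frequencies. Define a self-adjoint operator $\mathsf A$ by

$$\langle h,\mathsf Ah\rangle=\mathbb E\big[(\mathbb E[h(v)\mid\omega])^2\big].\tag{1}$$

For outcome probabilities $x_k(u)$, its kernel is $\sum_kx_k(u)x_k(v)/\mathbb E[x_k]$. Its eigenfunctions $y^{(k)}$ with nonzero eigenvalues $1/(1+\beta_k^2)$ are the eigentasks of Ref. [4], and $\beta_k^2$ are their noise-to-signal ratios (NSRs). If $f^\star=\sum_ka_ky^{(k)}+f_\perp$, the best linear readout has error

$$\Big\langle f^\star,\frac{1-\mathsf A}{1+(S-1)\mathsf A}f^\star\Big\rangle=\mathbb E_u[f_\perp^2]+\sum_ka_k^2\frac{\beta_k^2}{S+\beta_k^2}.\tag{2}$$

To model an uncharacterized system, let the device prepare $W\rho(u)W^\dagger$ for an unknown unitary $W$. A *learner* receives $N$ independent inputs $u^{(n)}$, their labels, and $S$ copies of each state. It measures one copy at a time. The choice of the next copy and of its positive operator-valued measure (POVM) may depend on everything seen so far. The learner then receives $S$ copies for a new input $v\sim p$, which is not disclosed. It measures them in the same way and outputs $\hat f$. The optimal generalization error is

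$$E^{\rm opt}=\inf_{\rm learner}\ \sup_W\ \mathbb E\big[(\hat f-f^\star(v))^2\big].\tag{3}$$

The learner may depend on $p$, $\rho$ and $f^\star$. This only strengthens our lower bounds, and Theorem 1(b) shows that such knowledge is unnecessary.

A *random reservoir* applies one Haar-random unitary to every copy, measures in the computational basis, and processes the bitstrings. Restricting Eq. (3) to these learners defines $E^{\rm res}$. The errors $E^{\rm opt}_{\rm lin}$ and $E^{\rm res}_{\rm lin}$ are defined by also requiring that training end with one POVM and a linear readout for it.

Two ratios will control the results:

$$\nu=\frac{NS}{K},\qquad \mu=\frac{NS^2}{K}.$$

We also use the kernel $F(u,v)=\operatorname{Tr}[\rho(u)\rho(v)]$ and its average $\bar F(v)=\mathbb E_uF(u,v)$. The letter $C$ denotes absolute constants.

## III. Optimal Generalization Error

A *collision* is a pair of a training shot and a test shot that give the same bitstring. Training input $n$ takes part in $C_n(v)=S^2\boldsymbol X(u^{(n)})\cdot\boldsymbol X(v)$ collisions. Let $\mathcal C(v)$ be the multiset containing each $u^{(n)}$ with multiplicity $C_n(v)$.

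We compare $\mathcal C(v)$ with a Poisson process $\mathcal N$ on the input space, with intensity $\mu(1+F(u,v))\,p(du)$. The best prediction from $\mathcal N$ and its error are

$$\hat f(\mathcal N)=\frac{\mathbb E_v\big[f^\star(v)\,e^{-\mu\bar F(v)}\prod_{u\in\mathcal N}(1+F(u,v))\big]}{\mathbb E_v\big[e^{-\mu\bar F(v)}\prod_{u\in\mathcal N}(1+F(u,v))\big]},\qquad \mathcal E(\mu)=\mathbb E\big[(\hat f(\mathcal N)-f^\star(v))^2\big].\tag{4}$$

**Theorem 1.** *(a) Let $\nu\le1/8$ and*

$$\delta=\sqrt{\mu\nu\ln(1/\nu)}+\mu/\sqrt N .$$

*For every input distribution, encoding and target,*

$$\mathcal E(\mu)-C\delta\ \le\ E^{\rm opt}\ \le\ E^{\rm res}\ \le\ \mathcal E(\mu)+C\delta.\tag{5}$$

*(b) There is one reservoir learner, built without knowledge of $p$, $\rho$ or $f^\star$, with the following property. Fix $p$ and $f^\star$, let $N,S\to\infty$ with $\mu\to\mu_0<\infty$, and let the kernels converge in $L^1(p\times p)$. Then its error tends to $\mathcal E(\mu_0)$, evaluated for the limiting kernel.*

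We make three comments. First, at fixed $\mu$ we have $\delta=O(\sqrt{\ln S/S}+N^{-1/2})$. No relation between $N$ and $S$ is needed. The budget $NS=\mu K/S$ can therefore be as large as any $o(K)$, which includes the range where adaptivity helps in Ref. [13].

Second, $\mathcal N$ is empty with probability at least $e^{-2\mu}$ for every $v$. Hence $\mathcal E(\mu)\ge e^{-2\mu}\operatorname{Var}f^\star$, and no learner improves appreciably on a constant prediction when $NS^2\ll K$. This holds even if $f^\star$ is an eigentask with small NSR, for which the formula of Ref. [5] gives a small error at values of $N$ and $S$ independent of $K$. Conversely, learning is possible with $N$ and $NS$ both far below $K$.

Third, Eq. (4) involves no Gaussian approximation. It contains correlations of all orders between the collisions.

The reason that training the measurement does not help is as follows. Suppose that $m\ll K$ shots on states $\rho_1,\dots,\rho_m$ have produced outcome vectors whose orthonormalization is $e_1,\dots,e_m$. For Haar-random $W$, Appendix A shows that the posterior mean of $W\rho W^\dagger$ is close to

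$$\tau(\rho)=\frac1K\sum_{i\le m}(1+\operatorname{Tr}\rho\rho_i)\,|e_i\rangle\langle e_i|+\frac bK\Big(I-\sum_{i\le m}|e_i\rangle\langle e_i|\Big),\tag{6}$$

where $b$ makes the trace one. The measurement strategy affects the basis $e_i$, but it does not affect the weights. The states $\tau(\rho)$ commute, so a test copy carries only the classical index $i$. A collision reveals exactly this index.

## IV. Eigentask Learning with Unknown Eigentasks

We now turn to linear readouts. Put $(\mathsf Fh)(u)=\mathbb E_v[F(u,v)h(v)]$, and define a self-adjoint operator $\mathsf T$ on mean-zero functions by

$$\langle h,\mathsf Th\rangle=\mathbb E_u\Big[\frac{(\mathsf Fh)(u)^2}{1+\bar F(u)}\Big].\tag{7}$$

Let $\lambda_k$ be its positive eigenvalues. Let $a_k$ be the coefficients of $f_0$ on the corresponding eigenfunctions, and let $f_\perp$ be the remainder.

**Theorem 2.** *Let $\nu\le1/8$. For every input distribution, encoding and target, both $E^{\rm opt}_{\rm lin}$ and $E^{\rm res}_{\rm lin}$ are within $C(1+\mu)^2(\delta+1/S)$ of*

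$$\mathcal E_{\rm lin}(\mu)=\langle f_0,(1+\mu\mathsf T)^{-1}f_0\rangle=\mathbb E_u[f_\perp^2]+\sum_k\frac{a_k^2}{1+\mu\lambda_k}.\tag{8}$$

The eigentask form of Eq. (2) thus survives, with two changes. The shot number $S$ is replaced by $NS^2/K$, and the spectrum is quadratic in the kernel. The kernel enters twice because the training shot and the test shot in a collision are both noisy.

When $NS$ is of order $K$, a bitstring can occur several times in training. Consider a *fixed encoding*, meaning that $\rho(u)$ acts on a register of fixed dimension $K_0$ and the remaining qubits start in a pure state. Draw a standard complex Gaussian vector $g\in\mathbb C^{K_0}$. Given $g$, draw a Poisson process $\xi$ with intensity $\nu\langle g|\rho(u)|g\rangle\,p(du)$. For pure encodings this is Macchi's boson point process [14]. Define a POVM on the register by

$$M_\nu(\Omega)=\mathbb E\big[\,|g\rangle\langle g|\;\mathbf 1\{\xi\in\Omega\}\big].\tag{9}$$

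Its outcome $\xi$ stands for the training inputs at which the observed bitstring has appeared.

**Theorem 3.** *Fix $p$, $f^\star$, $S$ and the encoding, and let $K\to\infty$ with $NS/K\to\nu\in(0,\infty)$. Then $E^{\rm res}$ tends to the least mean squared error attainable from $S$ shots of the known measurement $M_\nu$ on $\rho(v)$. The error $E^{\rm res}_{\rm lin}$ tends to Eq. (2), evaluated with the eigentasks and NSRs $\beta_k^2(\nu)$ of $M_\nu$.*

Eigentask Analysis therefore applies exactly to an uncharacterized reservoir, once its measurement is replaced by $M_\nu$. Let $\mathsf A_\nu$ be the operator (1) of $M_\nu$. On mean-zero functions, $\mathsf A_\nu=\nu\mathsf T+O(\nu^2)$, in agreement with Theorem 2. As $\nu\to\infty$, it increases to the operator with kernel

$$\mathsf A_\infty(u,v)=\mathbb E_g\frac{\langle g|\rho(u)|g\rangle\langle g|\rho(v)|g\rangle}{\langle g|\bar\rho|g\rangle},\qquad\bar\rho=\mathbb E_u\rho(u).\tag{10}$$

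This operator gives the true eigentask spectrum of the random reservoir at large $K$ (Appendix D).

As an example, encode a uniform bit $u=\pm1$ in two orthogonal pure states and take $f^\star(u)=u$. Appendix E gives

$$\beta^2(\nu)=2+\frac{6}{\nu}.\tag{11}$$

The first term is the true NSR. The second, $6K/(NS)$, is the cost of estimating the eigentask. The limiting errors are:

| Setting | Generalization error |
|---|---|
| Reservoir, linear readout, known eigentasks | $2/(S+2)$ |
| Reservoir, linear readout, unknown eigentasks | $(6+2\nu)/(6+2\nu+\mu)$ |
| Best measurement, linear readout, $\nu\to0$ | $6/(6+\mu)$ |
| Best measurement, any readout, $\nu\to0$ | $\mathcal E(\mu)\le e^{-\mu/12}$ |

Together, these results locate the budget at which training a measurement begins to pay.

**Corollary 4.** *Fix $p$, $f^\star$ and the encoding. If $N\to\infty$ and $NS/K\to0$, then $E^{\rm res}-E^{\rm opt}\to0$. In contrast, for the bit example with $S=1$ and $N/K$ tending to a sufficiently large constant, $\liminf(E^{\rm res}-E^{\rm opt})\ge1/3$.*

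## V. Discussion

We have determined the generalization error of an uncharacterized quantum system when the inputs and the shots are both finite. Learning starts at $NS^2\sim K$, and training the measurement becomes useful only at $NS\sim K$. Below the second scale an untrained random reservoir is optimal, including the constant in its error.

The results have several limits. They concern a completely unknown $W$, so a learner that knows the dynamics to be local or shallow may do better. They also exclude quantum memory, with which swap tests estimate overlaps at a cost independent of $K$. For encodings that vary with $K$, Theorem 1 is informative only when $\delta$ is small. Finally, Theorem 3 solves the reservoir at finite $\nu$, but the best trained measurement in that regime remains unknown.

## Appendix A: Posterior State after Adaptive Measurements

A worst-case error is at least its Haar average, and the error of a random reservoir does not depend on $W$. We therefore take $W$ to be Haar-random in all proofs, and absorb the reservoir unitary into it.

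Gaussian vectors and matrices are standard complex Gaussian. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_2$ the Hilbert–Schmidt norm. We write TV for total variation distance, KL for relative entropy, and $H^2(q,\tilde q)=\int(\sqrt q-\sqrt{\tilde q})^2$. We often use the Donsker–Varadhan inequality

$$\mathbb E_\pi X\le \mathrm{KL}(\pi\|\tilde\pi)+\ln\mathbb E_{\tilde\pi}e^X.\tag{A1}$$

### 1. Statement

Refining outcomes only adds information. We may thus assume that every POVM has the form $K|\chi\rangle\langle\chi|\,\eta(d\chi)$, where $\chi$ is a unit vector and $\int|\chi\rangle\langle\chi|\,\eta(d\chi)=I/K$.

Let $1\le m\le K/4$ and $\epsilon=m/K$. Shot $i\le m$ measures $W\rho_iW^\dagger$ using $\eta_i$ and returns $\chi_i$. Both $\rho_i$ and $\eta_i$ may depend on earlier outcomes. Call the complete record $\mathcal T$.

Choose orthonormal vectors $e_i$ successively, so that $\chi_i\in\operatorname{span}(e_1,\dots,e_i)$ and $c_i=\langle e_i|\chi_i\rangle\ge0$. Let $P_i$ project onto this span. Put $\sigma(\rho)=\mathbb E[W\rho W^\dagger\mid\mathcal T]$. In Eq. (6) we have $b\ge2/3$, so $\tau(\rho)\succeq2I/(3K)$.

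**Proposition A.** *Let $q$ and $\tilde q$ be the outcome laws of a POVM on $\sigma(\rho)$ and $\tau(\rho)$. Then*

$$\mathbb E\sup_{\rho,\ \rm POVM}H^2(q,\tilde q)\le C\epsilon^2\ln(1/\epsilon).$$

Let $\mathbb Q$ be the law under which $\chi_i\sim\eta_i$, independently of $W$. The true law $\mathbb P$ has density $\prod_i\ell_i$ with respect to $\mathbb Q$, where

$$\ell_i=K\langle\chi_i|W\rho_iW^\dagger|\chi_i\rangle .$$

For $J\subseteq[m]$ put $\ell_J=\prod_{i\in J}\ell_i$. Let $Z=\mathbb E_W\ell_{[m]}$, where $\mathbb E_W$ is the Haar average at fixed record.

### 2. Moments of the likelihood

We claim that for every record, every $J$ and every integer $t\ge1$,

$$\mathbb E_W\ell_J^{\,t}\le(et)^{t|J|}\big(e^{m\epsilon/2}Z\big)^t.\tag{A2}$$

Let $G$ be a Gaussian $K\times K$ matrix. The holomorphic homogeneous polynomials of degree $d$ in the matrix entries split into subspaces indexed by Young diagrams with $d$ boxes and at most $K$ rows. These subspaces are orthogonal for both the Gaussian and the Haar measure. On each of them [15],

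$$\mathbb E|\Phi(G)|^2=\prod_{\text{boxes }(i,j)}(K+j-i)\;\mathbb E|\Phi(W)|^2.$$

The product is at most $\prod_{s=0}^{d-1}(K+s)\le K^de^{d^2/2K}$. It is at least $(K/e)^d$, since a column of height $h$ contributes at least $K!/(K-h)!\ge(K/e)^h$. Thus every such polynomial of degree $d$ satisfies

$$e^{-d^2/2K}\,\mathbb E|\Phi(G)|^2\le\mathbb E|\Phi(\sqrt KW)|^2\le e^d\,\mathbb E|\Phi(G)|^2.\tag{A3}$$

We need two Gaussian facts. First, multiplying $\Phi$ by a linear form of unit norm does not decrease $\mathbb E|\Phi(G)|^2$, because multiplication acts as a creation operator and $aa^\dagger\succeq1$. This is the permanent inequality used in Ref. [11].

Second, $\mathbb E|\Phi(G)|^2$ equals $d!$ times the squared norm of the symmetric coefficient tensor. Symmetrization is a contraction and $(td)!/(d!)^t\le t^{td}$. Hence polynomials of degree $d$ obey the hypercontractive bound [16]

$$\mathbb E|\Phi_1\cdots\Phi_t|^2\le t^{td}\prod_s\mathbb E|\Phi_s|^2.$$

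Each $\ell_i$ is a convex combination of squared moduli of unit linear forms in $\sqrt KW$. Write $\mathbb E_G$ for the average with $G$ in place of $\sqrt KW$. Then

$$\mathbb E_W\ell_J^{\,t}\le(et)^{t|J|}(\mathbb E_G\ell_J)^t,\qquad \mathbb E_G\ell_J\le\mathbb E_G\ell_{[m]}\le e^{m\epsilon/2}Z,$$

which proves Eq. (A2).

Taking $J=[m]$ and $t=2$ shows that the posterior of $W$ has relative entropy at most $\ln\mathbb E_W(\ell_{[m]}/Z)^2\le4m$ from Haar measure. This has two consequences.

For pure $\rho$, the Haar moments of $K\operatorname{Tr}(P_mW\rho W^\dagger)$ are at most those of a $\mathrm{Gamma}(m)$ variable. Its exponential moment of order $1/2$ is thus at most $2^m$. By Eq. (A1) and linearity, every record and every state satisfy

$$\operatorname{Tr}[P_m\sigma(\rho)]\le10m/K.\tag{A4}$$

The same bound applies to every initial part of the record.

Next let $U=\max_J\{\ln(\ell_J/Z)-|J|\ln(et)\}-m\epsilon/2$. Eq. (A2) gives $\mathbb E_We^{tU}\le2^m$, so Eq. (A1) gives $\mathbb E_{\mathbb P}[U\mid\mathcal T]\le5m/t$. Any random set $J$, even one that depends on $W$, therefore satisfies

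$$\mathbb E_{\mathbb P}\ln(\ell_J/Z)\le\ln(et)\,\mathbb E_{\mathbb P}|J|+\frac{m\epsilon}2+\frac{5m}t.\tag{A5}$$

### 3. Comparison with independent rows

Under $\mathbb Q$, draw Gaussian vectors $g_1,\dots,g_K\in\mathbb C^K$ independently of the record. Let $r_i$ be their Gram–Schmidt orthonormalization. Complete the $e_i$ to a basis and set $W=\sum_i|e_i\rangle\langle r_i|$. This $W$ is Haar-distributed given the record, as required. We have

$$g_i=\varrho_ir_i+\sum_{j<i}t_{ij}r_j,$$

where $t_{ij}$ are Gaussian and $\varrho_i^2\sim\mathrm{Gamma}(K-i+1)$. These coefficients are independent of each other and of $(W,\mathcal T)$. This remains true under $\mathbb P$, whose density depends only on $(W,\mathcal T)$. Also

$$\mathbb E(\sqrt K-\varrho_i)^2\le\mathbb E(K-\varrho_i^2)^2/K\le i.\tag{A6}$$

Put $\Pi_i=W^\dagger P_iW$, and let $\mathcal F_i$ be generated by the first $i$ outcomes and $g_1,\dots,g_i$. Define

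$$\tilde\ell_i=(1-\epsilon)\langle g_i|\rho_i|g_i\rangle+\epsilon .$$

Both $\ell_i$ and $\tilde\ell_i$ are $\mathcal F_i$-measurable. Under $\mathbb Q$ and given $\mathcal F_{i-1}$, the vector $r_i$ is uniform on the unit sphere of $\ker\Pi_{i-1}$ and independent of $\chi_i$. Moreover $\mathbb E c_i^2=1-(i-1)/K$. It follows that $\ell_i$ and $\tilde\ell_i$ both have conditional mean one.

Consider the identity

$$\sqrt KW^\dagger\chi_i-g_i=\sqrt KW^\dagger P_{i-1}\chi_i-\Pi_{i-1}g_i+(\sqrt Kc_i-\varrho_i)r_i .$$

After applying $\rho_i^{1/2}$, each of the first two terms has conditional mean squared norm $\operatorname{Tr}\rho_i\Pi_{i-1}$. For the third it is at most $4i/(K-i+1)$, by Eq. (A6) and $(1-c_i)^2\le1-c_i^2$. In addition, $\mathbb E|\tilde\ell_i-\langle g_i|\rho_i|g_i\rangle|\le2\epsilon$. Using Eq. (A4), we obtain

$$\Delta_i:=\mathbb E_{\mathbb P}\,\mathbb E_{\mathbb Q}\Big[\big(\sqrt{\ell_i}-\sqrt{\tilde\ell_i}\big)^2\,\Big|\,\mathcal F_{i-1}\Big]\le C\epsilon .$$

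Given the record, $(g_1,\dots,g_m)$ has posterior density $\ell_{[m]}/Z$ with respect to Gaussian measure. Let $\tilde\pi$ be the product law with density $\prod_i\tilde\ell_i$. Let $\mathrm{KL}_{\mathcal T}$ be the relative entropy of the posterior from $\tilde\pi$. With $J=\{i:\ell_i>4\tilde\ell_i\}$, the bound $\tilde\ell_i\ge\epsilon$ gives

$$\mathbb E\,\mathrm{KL}_{\mathcal T}\le\mathbb E_{\mathbb P}\Big[\sum_{i\notin J}\ln\frac{\ell_i}{\tilde\ell_i}+|J|\ln\frac1\epsilon+\ln\frac{\ell_J}Z\Big].$$

We use the pointwise inequalities

$$\ell\,\mathbf 1_{\ell>4\tilde\ell}\le4\big(\sqrt\ell-\sqrt{\tilde\ell}\big)^2,\qquad \ell\ln(\ell/\tilde\ell)\,\mathbf 1_{\ell\le4\tilde\ell}\le\ell-\tilde\ell+9\big(\sqrt\ell-\sqrt{\tilde\ell}\big)^2.$$

The first gives $\mathbb E_{\mathbb P}|J|\le4\sum_i\Delta_i$. The second bounds the mean of the sum over $i\notin J$ by $9\sum_i\Delta_i$. Applying Eq. (A5) with $t=\lceil1/\epsilon\rceil$ yields

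$$\mathbb E\,\mathrm{KL}_{\mathcal T}\le Cm\epsilon\ln(1/\epsilon).\tag{A7}$$

### 4. Quadratic forms

Fix the record and a unit vector $\phi$. Put $z_i=\langle g_i|\phi\rangle$ and $s_i=(1-\epsilon)\langle\phi|\rho_i|\phi\rangle$. Under $\tilde\pi$ the $z_i$ are independent, with densities $(1-s_i+s_i|z|^2)e^{-|z|^2}/\pi$. Direct integration gives

$$\mathbb E e^{2\operatorname{Re}\bar az_i}=e^{|a|^2}(1+s_i|a|^2)\le e^{2|a|^2}\qquad(a\in\mathbb C),\tag{A8}$$

$$\mathbb E e^{a|z_i|^2}=\frac1{1-a}\Big(1+\frac{s_ia}{1-a}\Big)\le e^{a(1+s_i)+3a^2}\qquad(-\tfrac12\le a\le\tfrac12).\tag{A9}$$

Let $\Gamma=\operatorname{diag}(1+s_i)$. We claim that every Hermitian $B$ with $\|B\|\le1/12$ satisfies

$$\ln\mathbb E_{\tilde\pi}e^{z^\dagger Bz}\le\operatorname{Tr}B\Gamma+70\|B\|_2^2.\tag{A10}$$

We follow the decoupling proof of the Hanson–Wright inequality [17]. Let $I$ be a uniformly random subset of $[m]$, and let $B'$ be the $I\times I^c$ block of $B$. Then $\sum_{i\ne j}B_{ij}\bar z_iz_j=4\,\mathbb E_I\operatorname{Re}z_I^\dagger B'z_{I^c}$. Jensen's inequality and Eq. (A8) give

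$$\mathbb E\,e^{2\sum_{i\ne j}B_{ij}\bar z_iz_j}\le\mathbb E\,e^{32\|B'z_{I^c}\|^2}\le\mathbb E_I\det(1-64B'B'^\dagger)^{-1}\le e^{128\|B\|_2^2}.$$

For the middle step, write $e^{\|y\|^2}=\mathbb E_we^{2\operatorname{Re}w^\dagger y}$ with $w$ Gaussian and use Eq. (A8) again. Eq. (A9) bounds $\mathbb E e^{2\sum_iB_{ii}|z_i|^2}$ by $\exp(2\operatorname{Tr}B\Gamma+12\|B\|_2^2)$. The Cauchy–Schwarz inequality now gives Eq. (A10).

### 5. Proof of Proposition A

Let $\psi(a)=a^2/2$ for $|a|\le1$ and $\psi(a)=|a|-1/2$ otherwise. On Hermitian matrices, the function

$$\Psi(A)=\operatorname{Tr}\psi(A)=\max_{O=O^\dagger,\ \|O\|\le1}\Big(\operatorname{Tr}OA-\tfrac12\|O\|_2^2\Big)$$

is convex. We bound it at $A=K(\sigma(\rho)-\tau(\rho))$. Since $A$ is affine in $\rho$, it suffices to take $\rho=|\phi\rangle\langle\phi|$.

The posterior is invariant under left multiplication by unitaries that fix $e_1,\dots,e_m$. Hence $A$ consists of an $m\times m$ block $A_1$ and the scalar $-\operatorname{Tr}A_1/(K-m)$ on the complement. By convexity and $\psi(0)=0$,

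$$(K-m)\,\psi\Big(\frac{\operatorname{Tr}A_1}{K-m}\Big)\le m\,\psi\Big(\frac{\operatorname{Tr}A_1}m\Big)\le\Psi(A_1).$$

So $\Psi(A)\le2\Psi(A_1)$.

Put $\zeta_i=\sqrt K\langle r_i|\phi\rangle$ for $i\le m$. Then $A_1=\mathbb E[\zeta\zeta^\dagger\mid\mathcal T]-\operatorname{diag}(1+\langle\phi|\rho_i|\phi\rangle)$. Eqs. (A6) and (A4) give

$$\mathbb E[\|\zeta-z\|^2\mid\mathcal T]\le2m\,\mathbb E[\langle\phi|\Pi_m|\phi\rangle\mid\mathcal T]\le20m\epsilon .$$

For $\|O\|\le1$ we have $\zeta^\dagger O\zeta\le z^\dagger(O+O^2)z+2\|\zeta-z\|^2$. Apply Eqs. (A1) and (A10) with $B=(O+O^2)/24$. Since $\Gamma\preceq2I$, this gives

$$\operatorname{Tr}OA_1\le14\|O\|_2^2+24\,\mathrm{KL}_{\mathcal T}+41m\epsilon .$$

Replacing $O$ by $O/28$ shows that $\Psi(A)\le C(\mathrm{KL}_{\mathcal T}+m\epsilon)$, uniformly in $\rho$.

Finally, the outcome densities with respect to $\eta$ satisfy $\tilde q\ge2/3$ and $q-\tilde q=\langle\chi|A|\chi\rangle$. Hence

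$$(\sqrt q-\sqrt{\tilde q})^2\le\min\{|q-\tilde q|,\tfrac32(q-\tilde q)^2\}\le3\psi(q-\tilde q)\le3\langle\chi|\psi(A)|\chi\rangle .$$

Integration gives $H^2\le3\Psi(A)/K$, and Eq. (A7) completes the proof. ∎

## Appendix B: Reduction to a Poisson Process

This appendix proves Theorem 1. For part (b) we need several independent test inputs $v_1,\dots,v_{n_0}$, with $1\le n_0\le\sqrt N$. We may assume $n_0\delta\le1/4$, since the bounds are trivial otherwise.

### 1. Accumulating errors

Consider two sequential experiments with conditional densities $q_i$ and $\tilde q_i$. Put $h=\sum_i\mathbb E H^2(q_i,\tilde q_i)$, with expectations under the first experiment. Their laws satisfy

$$\mathrm{TV}\le4\sqrt h.\tag{B1}$$

This is a form of Hellinger subadditivity [18], and we include a short proof. Let $R_i=\prod_{j\le i}\sqrt{\tilde q_j/q_j}$, so that $\mathrm{TV}=\mathbb E(1-R_{\rm end}^2)_+$. Stop at the first time that $|R_i-1|>1/2$, or at the end. Then $\mathrm{TV}\le2\mathbb E|R_{\rm stop}-1|$.

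The variable $\sqrt{\tilde q_i/q_i}-1$ has conditional mean $-H_i^2/2$ and conditional second moment at most $H_i^2$. Before stopping, $R_i\le3/2$. Separating the martingale part from the drift gives $\mathbb E|R_{\rm stop}-1|\le\frac32\sqrt h+\frac34h$. Together with $\mathrm{TV}\le1$, this proves Eq. (B1).

### 2. Replacing test copies by classical indices

Condition on all inputs and on the learner's private randomness. Replace each test copy by the state $\tau(\rho(v_a))$ built from the record so far. There are at most $2NS\le K/4$ shots in total. By Proposition A and Eq. (B1), the replacement changes the law of the record by at most $C\sqrt{n_0\mu\nu\ln(1/\nu)}$.

The state $\tau$ can be prepared by drawing an index. It equals an earlier shot $i$ with probability $(1+\operatorname{Tr}\rho_i\rho(v_a))/K$, in which case we prepare $e_i$. Otherwise it is null, and we prepare the maximally mixed state on the complement.

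The probability that some index selects a test shot is at most $(n_0S)^2/K\le n_0\mu/\sqrt N$. Replace such indices by null ones. Label the training shots by input and copy number. The indices are then independent of each other and of the training record.

Let $Y_{na}$ count the indices of test input $a$ that select training input $n$. Given these counts, the arrangement of the indices is uniform. The entire record can therefore be generated from $(u^{(n)},Y_{na})_{n,a}$ without knowing the test inputs.

### 3. Poisson approximation

We use Le Cam's bound [19]. A random set that contains one point with probability $\theta$, and is otherwise empty, is within TV distance $\theta^2$ of the Poisson process with the same intensity.

Each index is non-null with probability at most $2\nu$. At a cost of $4n_0\mu\nu$, we may thus take the $Y_{na}$ to be independent Poisson variables with means $\theta_a(u^{(n)})$, where

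$$\theta_a(u)=\frac\mu N(1+F(u,v_a)).$$

Now condition only on the test inputs. The pairs $(u^{(n)},(Y_{na})_a)$ are independent and identically distributed. Compare one pair with the following law. With joint measure $\theta_a(u)p(du)$, the input is $u$ and carries a single count of type $a$. With the remaining probability it carries no count and is drawn from $p$.

Put $\theta_*=2n_0\mu/N\le1/2$. The squared Hellinger distance between the two laws is $O(\theta_*^2)$. Indeed, zero, one and several counts contribute $O(\theta_*^2)$, $O(\theta_*^3)$ and $O(\theta_*^2)$ respectively. Replacing all $N$ pairs therefore costs $C\sqrt N\theta_*$ in TV.

Under the new law, the full list can be generated from the inputs that carry counts, by adding fresh samples from $p$ and shuffling. Those inputs are within TV distance $N\theta_*^2$ of independent Poisson processes with intensities $\mu(1+F(u,v_a))p(du)$. The errors sum to at most $Cn_0\delta$.

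Take $n_0=1$. Up to TV distance $C\delta$, the output of any learner is a randomized function of $\mathcal N$. Clipping the output to $[-1,1]$ can only reduce the loss, and the loss is then at most $4$. This proves the lower bound in Eq. (5).

### 4. The reservoir attains the bound

For the reservoir, take every $e_i$ to be a computational basis vector. Set $e_i=\chi_i$ unless $\chi_i$ is among the earlier $e_j$. In that case call shot $i$ a repeat and choose an unused bitstring for $e_i$.

By Eq. (A4), the expected number of training repeats is at most $10NS\nu$. Call training shot $j$ exceptional if it is a repeat, or if $e_j$ is the outcome of a training repeat. The probability that some index selects an exceptional shot is at most $n_0S\cdot(2/K)\cdot20NS\nu=40n_0\mu\nu$.

For any other training shot, $e_j$ is its outcome and occurs exactly once in training. A null index gives a bitstring that did not occur in training. Outside the events already bounded, we thus have $C_n(v_a)=Y_{na}$. Consequently,

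$$(v_a,\mathcal C(v_a))_{a\le n_0}\ \text{ is within TV distance }Cn_0\delta\text{ of independent copies of }(v,\mathcal N).\tag{B2}$$

Predicting $\hat f(\mathcal C(v))$ from Eq. (4) proves the upper bound in Eq. (5).

### 5. Learning without prior knowledge

Partition $\mathbb R^D$ into the dyadic cubes of side $2^{-j}$ in $[-j,j)^D$ and one remaining cell. The level-$j$ summary of a multiset lists its counts in these cells, each capped at $j$. It takes some finite number $\kappa_j$ of values. The summaries refine each other and together determine the multiset. By martingale convergence, the least error $\mathcal E_j$ attainable from the summary of $\mathcal N$ decreases to $\mathcal E$.

Hold out $n=\lfloor\min(N,S)^{1/4}\rfloor$ training inputs, and take the largest $j$ with $\kappa_j\le\sqrt n$. For each held-out input and for the test input, compute the summary of its collisions with the remaining training inputs. Predict the mean label of the held-out inputs whose summary equals that of the test input. Predict zero if there are none.

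Apply Eq. (B2) with $N-n$ training inputs and $n+1$ test inputs. Its error tends to zero. For independent samples, this cell-averaging rule has error at most $\mathcal E_j+3\kappa_j/n$ (see Ref. [20], Ch. 4). Indeed, each summary value contributes at most $2/n$ through the variance of its mean label and $1/n$ through being unobserved.

Changing the intensity of a Poisson process changes its law by at most the $L^1$ distance of the intensities. We may therefore pass to $\mu_0$ and the limiting kernel, uniformly in $j$. Since $j\to\infty$, the limiting error is at most $\mathcal E(\mu_0)$. Part (a) gives the matching lower bound. ∎

## Appendix C: Generalization Error of Linear Readouts

This appendix proves Theorem 2. We may assume $\delta\le1$. Put

$$h=(1+\mu\mathsf T)^{-1}f_0,\qquad w=\frac{\mathsf Fh}{1+\bar F},\qquad \bar w(v)=\mathbb E_u[w(u)(1+F(u,v))].$$

Then $\|h\|\le1$ in $L^2(p)$, $|w|\le1$, and $\mathsf Th=\bar w-\mathbb E\bar w$. Since $h=f_0-\mu\mathsf Th$, we have $\|h\|_\infty\le2+2\mu$ and

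$$\mathcal E_{\rm lin}(\mu)=\langle h,f_0\rangle=\|h\|^2+\mu\langle h,\mathsf Th\rangle\le1.\tag{C1}$$

### 1. Lower bound

Let $\omega_s$ consist of the training data together with the outcome of test shot $s$. Any trained linear readout has the form $S^{-1}\sum_so(\omega_s)$. Given $v$, $W$ and the training data, its terms are independent and identically distributed. Given $v$ alone, they are therefore nonnegatively correlated.

With $(\mathsf Bo)(v)=\mathbb E[o(\omega)\mid v]$, the error is thus at least

$$\|\mathsf Bo-f^\star\|^2+\big(\mathbb E o^2-\|\mathsf Bo\|^2\big)/S.$$

The operator (1) of $\omega$ is $\mathsf A=\mathsf B\mathsf B^*$. Minimizing in a singular basis of $\mathsf B$ gives

$$\text{error}\ \ge\ \Big\langle f^\star,\frac{1-\mathsf A}{1+(S-1)\mathsf A}f^\star\Big\rangle .\tag{C2}$$

For $\alpha\in[0,1]$ we have $\frac{1-\alpha}{1+(S-1)\alpha}\ge\frac1{1+S\alpha}-\frac1S$. The variational formula for an inverse then gives

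$$\text{error}\ \ge\ 2\langle h,f_0\rangle-\|h\|^2-S\langle h,\mathsf Ah\rangle-1/S.\tag{C3}$$

If $q_v$ is the density of $\omega$ given $v$, then $\langle h,\mathsf Ah\rangle=\int(\mathbb E_v[hq_v])^2/\mathbb E_v[q_v]$. The map $s\mapsto\langle s,hs\rangle/\|s\|$ on $L^2(p)$ has gradient of norm at most $3\|h\|_\infty$. Apply this to $s=\sqrt{q_v}$. By Proposition A, replacing the test copy by $\tau(\rho(v))$ changes $\langle h,\mathsf Ah\rangle^{1/2}$ by at most $C\|h\|_\infty\nu\sqrt{\ln(1/\nu)}$.

After this replacement, revealing the classical index can only increase the quadratic form (1). Since $h$ has mean zero, the non-null indices contribute exactly $\nu\langle h,\mathsf Th\rangle$. The null index contributes at most $\nu^2/(1-2\nu)$. Hence

$$\sqrt{S\langle h,\mathsf Ah\rangle}\le\sqrt{\mu\langle h,\mathsf Th\rangle}+C(1+\mu)\delta .$$

Together with Eqs. (C1) and (C3), this proves the lower bound.

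### 2. Upper bound

Let $R=\sum_nw(u^{(n)})C_n(v)$ and predict $\hat f=R-\mu\,\mathbb E\bar w+\mathbb E f^\star$. This readout is linear in $\boldsymbol X(v)$, whose entries sum to one.

For $x_k(u)=\langle k|W\rho(u)W^\dagger|k\rangle$, Haar integration [21] gives

$$\mathbb E[x_k(u)x_k(v)]=\frac{1+F(u,v)}{K(K+1)},$$

$$\mathbb E[x_k(u)x_k(v)x_l(u')x_l(v)]=\frac{(1+F(u,v))(1+F(u',v))+O(1/K)}{K^4}\qquad(k\ne l).$$

A product of $j$ probabilities of the same outcome has mean at most $j!/K^j$. In particular, $\mathbb E[R\mid v]=\mu\bar w(v)+O(\mu/K)$.

Write $R$ as a sum over pairs of one training shot and one test shot. The contributions to $\mathbb E[R^2\mid v]$ are as follows.

- Identical pairs give $\mu\,\mathbb E_u[w^2(1+F(u,v))]+O(\mu/K)$.
- Pairs that share exactly one shot give $O(\mu^2/S)$.
- Disjoint pairs with the same training input give $O(\mu^2/N)$.
- All remaining pairs give $\mu^2\bar w(v)^2+O(\mu^2/N+\mu^2/S+\mu^2/K)$.

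Since $K\ge S$, the error equals

$$\|\mu\mathsf Th-f_0\|^2+\mu\,\mathbb E_u[w^2(1+\bar F)]+O\big((1+\mu)^2/S+\mu^2/N\big).$$

The first two terms sum to $\mathcal E_{\rm lin}(\mu)$ by Eq. (C1), and $\mu^2/N\le\delta$. ∎

## Appendix D: Reservoirs Trained with Order $K$ Shots

This appendix proves Theorem 3. Only $K_0$ columns of $W$ matter. Take independent Gaussian vectors $g_k\in\mathbb C^{K_0}$, and put $\Sigma=K^{-1}\sum_k|g_k\rangle\langle g_k|$. The outcome probabilities can be written as

$$x_k(u)=K^{-1}\langle g_k|\Sigma^{-1/2}\rho(u)\Sigma^{-1/2}|g_k\rangle .$$

Let $\mathcal D$ be the training data. Let $\xi_k$ be the multiset of training inputs that produced outcome $k$.

### 1. Factorization of the posterior

Compare the likelihood $x_k(u)$ of one shot with

$$\tilde x_k(u)=K^{-1}\langle g_k|\rho(u)|g_k\rangle\,e^{1-\operatorname{Tr}\rho(u)\Sigma}.$$

These numbers sum to at most one, because $se^{1-s}\le1$. The posterior computed from them is a product $\bigotimes_k\tilde\pi_k$. The density of $\tilde\pi_k$ with respect to Gaussian measure is proportional to

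$$e^{-\langle g|\Lambda|g\rangle}\prod_{u\in\xi_k}\langle g|\rho(u)|g\rangle,\qquad\Lambda=\frac SK\sum_n\rho(u^{(n)}).$$

By the chain rule, the mean relative entropy of the true posterior from this product is at most the mean log-likelihood ratio. By symmetry and $\mathbb E\Sigma=I$, each shot contributes $\mathbb E[\ell\ln(\ell/\ell')]$, where $\ell=Kx_1(u)$ and $\ell'=\langle g_1|\rho(u)|g_1\rangle$.

Put $\Delta=\|(\Sigma^{-1/2}-I)g_1\|$. Hölder's inequality gives

$$\mathbb E[\ell\ln(\ell/\ell')]\le2\,\mathbb E\big[\ell\Delta/\sqrt{\ell'}\big]\le2(\mathbb E\ell^6)^{1/6}(\mathbb E\Delta^6)^{1/6}(\mathbb E\ell'^{-3/4})^{2/3}.$$

The last factor is bounded by convexity, since $\ell'$ is a convex combination of exponential variables. The vector $\Sigma^{-1/2}g_1$ consists of $K_0$ Haar entries multiplied by $\sqrt K$, so each of its moments is bounded. Since $\Sigma\to I$, we get $\mathbb E\Delta^6\to0$. The mean relative entropy is therefore $o(K)$.

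Fix $j$. Relative entropy from a product law is superadditive over disjoint groups of coordinates. By symmetry and Pinsker's inequality, the posterior of $(g_1,\dots,g_j)$ is within expected TV distance $o(1)$ of $\bigotimes_{k\le j}\tilde\pi_k$.

We may replace $\Lambda$ by its limit $\nu\bar\rho$ in this statement. Indeed, $|\xi_k|$ has bounded mean, and under $\tilde\pi_k$ the variable $\|g\|^2$ is stochastically dominated by $\mathrm{Gamma}(K_0+|\xi_k|)$. After the replacement, $\tilde\pi_k$ is the law of $g$ given $\xi=\xi_k$ in the model of Eq. (9).

Given all the $g_k$, the training inputs contribute independently to $\xi_1,\dots,\xi_j$. Each contributes two or more points with probability $O(K^{-2})$, with a constant that is bounded in probability. Le Cam's bound shows that $(g_k,\xi_k)_{k\le j}$ converges in TV to independent copies of $(g,\xi)$.

It follows that the law of $(g_1,\dots,g_j,\mathcal D)$ is within $o(1)$ of the following law $\mathbb L$. Draw independent copies $(g_k,\xi_k)$ of $(g,\xi)$, and generate $\mathcal D$ from $\xi_1,\dots,\xi_j$ alone.

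### 2. Generalization errors

The outcomes of $j$ test shots are distinct with probability $1-O(1/K)$. By symmetry we may label them $1,\dots,j$. The least error is then

$$\inf_{|\hat f|\le1}\mathbb E\Big[(\hat f(\mathcal D)-f^\star(v))^2\prod_{k\le j}Kx_k(v)\Big]+O(1/K).$$

The product differs by $o(1)$ in $L^1$ from $\prod_{k\le j}\langle g_k|\rho(v)|g_k\rangle$. The latter has bounded second moment under both the true law and $\mathbb L$. By the Cauchy–Schwarz inequality, we may pass to $\mathbb L$ with error $o(1)$, uniformly in $\hat f$.

Under $\mathbb L$ weighted by this product, $\xi_1,\dots,\xi_j$ are independent shots of $M_\nu$ on $\rho(v)$. The rest of $\mathcal D$ carries no further information about $v$. Taking $j=S$ proves the first claim.

For linear readouts, use Eq. (C2), which holds for every $\nu$. Its operator $\mathsf A$ and the operator $\mathsf A_\nu$ both have range in the finite-dimensional space of bounded functions $v\mapsto\operatorname{Tr}[O\rho(v)]$. For such a function $h$, the quantity $\|h\|^2-\langle h,\mathsf Ah\rangle$ is the least error in predicting $h$ from one test shot. The case $j=1$ therefore gives $\mathsf A\to\mathsf A_\nu$, which proves the lower bound.

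The best linear readout of $M_\nu$ has weights $o(\xi)=\mathbb E[h(v)\mid\xi]$, where $h=S(1+(S-1)\mathsf A_\nu)^{-1}f^\star$. These weights are bounded, since $h=Sf^\star-(S-1)\mathsf A_\nu h$. Give outcome $k$ the weight $o(\xi_k)$. The convergence above applies to this bounded predictor and proves the upper bound. ∎

**Remark.** As $\nu\to0$, the outcome of $M_\nu$ contains several points with probability $O(\nu^2)$. Its one-point density is $\nu(1+F(u,v))+O(\nu^2)$, which gives $\mathsf A_\nu=\nu\mathsf T+O(\nu^2)$ on mean-zero functions. Thinning shows that $\mathsf A_\nu$ increases with $\nu$. As $\nu\to\infty$, the process $\xi$ determines the function $u\mapsto\langle g|\rho(u)|g\rangle$ almost everywhere, so martingale convergence gives Eq. (10). By $\Sigma\to I$ and the law of large numbers, Eq. (10) is also the limit of $\sum_kx_k(u)x_k(v)/\mathbb E_u[x_k]$.

## Appendix E: The Bit Example and the Onset of Useful Training

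### 1. Errors for one bit

Let $n_\pm$ count the points of $\xi$ at $\pm1$. Put $n=n_++n_-$ and $x=\nu/(2+\nu)$. Given $v=\pm1$, the outcome of $M_\nu$ has probability $(1-x)^3x^n(n_\pm+1)$. Hence $\mathbb E[v\mid\xi]=(n_+-n_-)/(n+2)$.

Using $\sum_{j=0}^n(2j-n)^2=n(n+1)(n+2)/3$, we obtain

$$\frac1{1+\beta^2(\nu)}=\frac{(1-x)^3}6\sum_nn(n+1)x^n=\frac x3 .$$

This proves Eq. (11). Also $\mathsf Ff^\star=f^\star/2$ and $\bar F=1/2$, so $\lambda=1/6$ in Eq. (8).

In the process $\mathcal N$, the two counts are Poisson with means $\mu$ and $\mu/2$, in an order set by $v$. Calling their two joint laws $q_\pm$, we have

$$\mathcal E(\mu)=\sum\frac{2q_+q_-}{q_++q_-}\le\sum\sqrt{q_+q_-}=e^{-(3/2-\sqrt2)\mu}\le e^{-\mu/12}.$$

### 2. Proof of Corollary 4

Pass to a subsequence on which $\mu$ is bounded or tends to infinity. In the first case $\delta\to0$, and Theorem 1 applies.

In the second case, every learner has error at least $\mathcal E_\infty=\mathbb E\operatorname{Var}(f^\star(v)\mid\rho(v))$. For any fixed $\mu_0>0$, the reservoir can use only $\lceil\sqrt{\mu_0K/N}\rceil$ shots per input. Since $K/N\to\infty$, Theorem 1 gives $\limsup E^{\rm res}\le\mathcal E(\mu_0)$.

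It remains to show that $\mathcal E(\mu_0)\to\mathcal E_\infty$ as $\mu_0\to\infty$. In this limit,

$$\frac1{\mu_0}\sum_{u\in\mathcal N}\rho(u)\ \longrightarrow\ \bar\rho+\mathbb E_u[\rho(u)F(u,v)]$$

in probability. The map $X\mapsto\mathbb E_u[\rho(u)\operatorname{Tr}\rho(u)X]$ is positive definite on the smallest subspace that contains $\rho(u)$ almost surely. So $\rho(v)$ can be estimated consistently from $\mathcal N$. Approximating $\mathbb E[f^\star\mid\rho(v)]$ in $L^2$ by bounded continuous functions of $\rho(v)$ proves the claim.

Finally, take the bit example with $S=1$. Every readout is then linear, so $E^{\rm res}\to1-x/3>2/3$. Single-copy tomography with the uniform POVM estimates a pure state from $n$ copies to trace distance $C\sqrt{K/n}$, with probability at least $1-e^{-K}$ [22]. Apply it to the $(1/2+o(1))N$ training copies labelled $+1$. Then measure the test copy with the projector onto the leading eigenvector of the estimate. The limiting error is $O(\nu^{-1/2})$, which is below $1/3$ for large $\nu$. ∎
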